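# How Far Exact Coverage Extends in Convex Stochastic Optimization: A Type 2 Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Duchi, Glynn and Namkoong showed that $f$-divergence balls give asymptotically exact confidence intervals for the optimal value of a finite-dimensional stochastic program. We determine how far this result extends for convex programs in Banach spaces with separable dual. If the dual has Rademacher type 2, their interval is exact without modification, even when uniform convergence fails. Otherwise no method works: on a suitable compact linear program, every interval of length $O_P(n^{-1/2})$ has coverage tending to zero along a subsequence, at a fixed distribution with a unique solution. The lower bound rests on a random thinning of the feasible set, guided by a majorizing measure. The same construction shows that, for every bounded loss and every sample size, estimating the optimal value under the worst constraint and known cost is as hard as uniform convergence, up to a universal constant.

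## 1 Introduction

We consider inference for the optimal value of the stochastic program

$$
\operatorname*{minimize}_{x\in\mathcal X}\quad F(x):=\mathbb E_{P_0}[\ell(x;\xi)], \tag{1}
$$

where $\mathcal X$ is a convex subset of a nonzero real Banach space $\mathbb B$ and the loss is convex and Lipschitz in $x$. We observe i.i.d. $\xi_1,\dots,\xi_n\sim P_0$, with empirical distribution $\widehat P_n$. Define

$$
T(P):=\inf_{x\in\mathcal X}\mathbb E_P[\ell(x;\xi)],\qquad
\mathcal P_n:=\{P\ll\widehat P_n: D_f(P\|\widehat P_n)\le\rho/n\},
$$

where $D_f(P\|Q)=\int f(dP/dQ)\,dQ$. Duchi, Glynn and Namkoong [7] study the generalized empirical likelihood interval with endpoints

$$
l_n:=\inf_{x\in\mathcal X}\inf_{P\in\mathcal P_n}\mathbb E_P[\ell(x;\xi)],\qquad
u_n:=\inf_{x\in\mathcal X}\sup_{P\in\mathcal P_n}\mathbb E_P[\ell(x;\xi)]. \tag{2}
$$

For compact $\mathcal X\subset\mathbb R^d$ and a unique minimizer, they prove that

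$$
\lim_{n\to\infty}\mathbb P\big(T(P_0)\in[l_n,u_n]\big)=\mathbb P(\chi_1^2\le\rho). \tag{3}
$$

Their general theory replaces finite dimension by the requirement that the losses form a Donsker class. Neither the interval nor the limit (3) involves the dimension. We therefore ask in which spaces (3) holds, and whether another procedure succeeds where it fails.

One geometric condition answers both questions. The dual $\mathbb B^*$ has *type 2* if there is a finite $K\ge1$ such that

$$
\mathbb E\Big\|\sum_i\sigma_ig_i\Big\|\le K\Big(\sum_i\|g_i\|^2\Big)^{1/2} \tag{4}
$$

for all finite families $g_i\in\mathbb B^*$, where the $\sigma_i$ are independent uniform signs. Our results are as follows.

(i) If $\mathbb B^*$ is separable and has type 2, then (3) holds for convex Lipschitz programs on every weakly compact convex set. No entropy, growth or smoothness condition is needed (Theorem 1).

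(ii) If $\mathbb B^*$ does not have type 2, no procedure gives root-$n$ intervals for all such programs. This holds for affine losses on a compact set, and for pointwise asymptotic coverage at any positive level. We also identify the rate that replaces $n^{-1/2}$ (Theorem 2 and Proposition 1).

(iii) For any bounded loss, the minimax error for the optimal value, maximized over constraints and known costs, equals the worst-case uniform deviation up to a universal constant (Theorem 3). An analogous statement holds for convex Lipschitz functionals in every Gaussian shift model (Theorem 4).

The main work is in the lower bounds. Type 2 can fail by an arbitrarily slowly growing factor, so an argument that loses even a logarithm cannot prove (ii).

### Background and prior work

Asymptotic normality of optimal values is classically derived from a functional central limit theorem for the objective (Shapiro [18]). This is also the route of [7], and of infinite-dimensional results such as that of Javeed and Milz [12], who verify an entropy condition. Higher-order corrections for (2) appear in He and Lam [9], and Namkoong [15] treats empirical likelihood with ties.

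The closest precedent for (i) is Guigues, Juditsky and Nemirovski [8]. They linearize at the population solution to obtain bounds of order $n^{-1/2}$ on the empirical optimal value, with a constant determined by a strongly convex distance-generating function. We use their linearization, and add a localization in the weak topology that makes the remainder $o_P(n^{-1/2})$. Their lower bound is the scalar rate $n^{-1/2}$ and does not depend on the geometry.

Hoffmann-Jørgensen and Pisier [10] proved that type 2 characterizes the spaces in which second moments imply the central limit theorem. That result concerns the sample mean, and does not preclude better estimators of a scalar functional. Such estimators often exist. With standard Gaussian noise in $\mathbb R^d$, the optimal value of a linear program over the Euclidean ball can be estimated to order $d^{1/4}$ [4], while the plug-in error is $d^{1/2}$. Over the cube, the corresponding orders are $d/\sqrt{\log d}$ and $d$ [3]; see also [14]. Thus, although Gaussian width determines the minimax regret of *decisions* for every feasible set (Yang and Yuan [22, Proposition 2.1]), it does not determine the error of *values*. A hard feasible set must be constructed.

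For worst-case functionals, Nemirovski [16] and Koltchinskii and Zhilova [13] prove sharp lower bounds in Euclidean models with white noise. The latter note, after their Theorem 2.2, that they could not extend their bound to general Banach spaces. Theorem 4 gives such an extension for Lipschitz functionals. It does not address higher smoothness.

Our construction combines three known tools: Talagrand's majorizing measure theorem [20], Bonami's hypercontractive inequality [2], and Wyner's soft covering argument [21] in a layered form (cf. Cuff [5]). The use of hypercontractivity to measure information loss goes back to Ahlswede and Gács [1]. De, Nadimpalli, O'Donnell and Servedio [6] use majorizing measures to sparsify a set while preserving its Gaussian supremum. Our subsets instead have a much smaller typical supremum, and preserve it only under a prior that is hard to detect.

**Notation.** We write $\mathsf U$ for the uniform law on $\{\pm1\}^N$. Unless a prior is specified, $\sigma\sim\mathsf U$, and $\gamma$ is a standard Gaussian vector. For finite $S\subset\mathbb R^N$, let

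$$
h_S(v)=\max_{s\in S}\langle s,v\rangle,\quad b(S)=\mathbb Eh_S(\sigma),\quad w(S)=\mathbb Eh_S(\gamma),\quad \operatorname{rad}(S)=\max_{s\in S}\|s\|_2 .
$$

The length of an interval $I$ is $|I|$. Estimators and intervals may be randomized, and may depend on $\mathcal X$ and $\ell$.

### Outline

Section 2 presents the dichotomy for convex programs. Section 3 describes the thinning construction, and Section 4 applies it beyond convex programs. All proofs are in the appendices.

## 2 Statistical Inference for Convex Programs

We fix $\rho>0$ and use the same divergences as [7].

**Assumption A.** The function $f:\mathbb R_+\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous and three times differentiable near $1$, with $f(1)=f'(1)=0$ and $f''(1)=2$.

**Assumption B.** The set $\mathcal X$ is convex and weakly compact. The loss is measurable in $\xi$, and convex and $M(\xi)$-Lipschitz in $x$, where $\mathbb E[M^2]<\infty$. The objective $F$ is finite and has a unique minimizer $x^\star$, and $v_\star:=\operatorname{Var}\ell(x^\star;\xi)\in(0,\infty)$.

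In a reflexive space, every closed bounded convex set is weakly compact.

### 2.1 Exact Coverage under Type 2

**Theorem 1.** *Let $\mathbb B^*$ be separable and of type 2, and let Assumptions A and B hold. Then*

$$
\sup_{P\in\mathcal P_n}\big|T(P)-\mathbb E_P[\ell(x^\star;\xi)]\big|=o_P(n^{-1/2}). \tag{5}
$$

*Consequently $u_n$ and $l_n$ equal $\mathbb E_{\widehat P_n}[\ell(x^\star;\xi)]\pm\sqrt{\rho v_\star/n}+o_P(n^{-1/2})$, and (3) holds.*

The proof is in Appendix A.2. The following variant of an example of Shalev-Shwartz, Shamir, Srebro and Sridharan [17] shows that the theorem lies outside Donsker theory.

**Example 1** (Exact coverage with inconsistent solutions). Let $\mathcal X$ be the unit ball of $\ell_2$. Let $\xi=(\xi^0,\xi^1,\dots)$ consist of independent fair bits, and set

$$
\ell(x;\xi)=\xi^0+\Big(\sum_{k\ge1}\xi^kx_k^2\Big)^{1/2}.
$$

Then $F(x)\ge F(0)+\|x\|/2$, so Theorem 1 applies. Almost surely, some coordinate $k\ge 1$ vanishes in all $n$ observations. The $k$th basis vector then minimizes the robust objective, although its excess cost is $1/2$. The loss class is not even Glivenko–Cantelli.

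### 2.2 Impossibility without Type 2

Define

$$
r_n:=\sup\Big\{\frac1n\,\mathbb E\Big\|\sum_{i=1}^n\sigma_ig_i\Big\| : g_i\in\mathbb B^*,\ \|g_i\|\le1\Big\}.
$$

We always have $r_n\ge(3n)^{-1/2}$. If type 2 fails, then $\sqrt n\,r_n\to\infty$ (Lemma 4), so the next theorem applies with $a_n=n^{-1/2}$.

**Theorem 2.** *Let $\mathbb B$ be any Banach space whose dual does not have type 2, and let $0<a_n=o(r_n)$. There exist*

- *a norm-compact convex set $\mathcal X\subset\mathbb B$, and a bounded loss that is affine and $2$-Lipschitz in $x$;*
- *distributions $P_\sigma$, each satisfying Assumption B, and a prior $\pi$ on their index $\sigma$;*
- *sample sizes $n_1<n_2<\cdots$*

*with the following property. For every sequence of intervals $I_n=I_n(\xi_1,\dots,\xi_n)$ and $\pi$-almost every $\sigma$,*

$$
\sum_{j=1}^\infty\mathbb P_\sigma\big(T(P_\sigma)\in I_{n_j},\ |I_{n_j}|\le j\,a_{n_j}\big)<\infty. \tag{6}
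$$

*In particular, at any such $\sigma$ where $|I_n|=O_P(a_n)$, the coverage tends to zero along $(n_j)$.*

We prove the theorem in Appendix C.3. The distribution in (6) does not change with $n$, and the procedure may know both the family and the prior. The theorem therefore applies to every divergence, bootstrap and bias correction. Its rate is sharp.

**Proposition 1.** *Let $\mathbb B^*$ be separable and let Assumption B hold with $M\le M_0$. Then*

$$
\mathbb E|T(\widehat P_n)-T(P_0)|\le\sqrt{v_\star/n}+2M_0\operatorname{diam}(\mathcal X)\,r_n .
$$

Together, the two theorems give the dichotomy.

**Corollary 1.** *Let $\mathbb B^*$ be separable and let Assumption A hold. The following are equivalent.*

*(a) $\mathbb B^*$ has type 2.*

*(b) The interval (2) has exact coverage (3) for every program in $\mathbb B$ satisfying Assumption B.*

*(c) For every $(\mathcal X,\ell)$, some sequence of intervals satisfies $|I_n|=O_P(n^{-1/2})$ and $\liminf_n\mathbb P(T(P_0)\in I_n)>0$ at every $P_0$ for which Assumption B holds.*

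Appendix A.3 proves the proposition and the corollary.

**Example 2** (Lebesgue spaces). In $L^p[0,1]$ with $1<p\le2$, the interval (2) is exact. For $2<p<\infty$ we have $r_n\asymp n^{-1/p}$, and no valid procedure has length $O_P(a_n)$ on all programs if $a_n=o(n^{-1/p})$. By (8) below, enlarging $\rho$ to any $\rho_n=o(n^{1-2/p})$ does not restore coverage. In $L^1[0,1]$ and $C[0,1]$ we have $r_n=1$, so no vanishing rate is attainable on all programs.

**Example 3** (Slow failure of type 2). Let $\mathbb B$ be the $\ell_2$-sum of spaces $\ell_{p_k}^{d_k}$, where $p_k\downarrow2$ and $d_k^{1/2-1/p_k}\asymp k$. This space is reflexive, and its dual does not have type 2. Nevertheless,

$$
\sqrt n\,r_n\lesssim\sup_k\min\{n^{1/2-1/p_k},k\},
$$

which diverges as slowly as desired if $p_k\downarrow2$ quickly enough. Theorem 2 still rules out root-$n$ intervals.

## 3 Thinning a Feasible Set

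A prior that makes the optimal value unusually good is often easy to detect. We therefore keep the prior close to uniform, as seen through the noise, and alter the feasible set. We delete most feasible points, so that a typical objective loses most of its value. We then draw the objective from those whose optimizer survived.

For a signed measure $\nu$ on $\{\pm1\}^N$, define the Hilbert norm

$$
\|\nu\|_\epsilon^2:=\sum_{J\subset[N]}\epsilon^{2|J|}\,\widehat\nu(J)^2,\qquad \widehat\nu(J):=\int\prod_{i\in J}\sigma_i\,d\nu(\sigma).
$$

**Lemma 1** (Thinning). *There is a universal constant $C_1$ with the following property. For every finite nonempty $S\subset\mathbb R^N$ and $\epsilon\in(0,1/2]$, there is a random pair $(A,\nu)$, consisting of a nonempty set $A\subset S$ and a probability measure $\nu$ on $\{\pm1\}^N$, such that*

*(a) $\mathbb E\nu=\mathsf U$, and $h_A=h_S$ on the support of $\nu$;*

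*(b) $\mathbb E\|\nu-\mathsf U\|_\epsilon^2\le\epsilon^2$;*

*(c) $b(A)\le C_1\big(\epsilon\,w(S)+\epsilon^{-1}\operatorname{rad}(S)\big)$ for every realization.*

The construction, given in Appendix B.1, keeps a fraction of order $\epsilon^2$ of the entropy of $S$ at each scale. Hypercontractivity shows that this is enough for (b). Chaining takes square roots of entropies, which produces the factor $\epsilon$ in (c). The majorizing measure theorem allows us to sum over scales with no logarithmic loss.

To interpret (b), call a pair of distributions $(Q_+,Q_-)$ an *$\epsilon$-channel* if $\int(\sqrt{dQ_+}-\sqrt{dQ_-})^2\le\epsilon^2$. Write $Q_\sigma=\bigotimes_iQ_{\sigma_i}$ and $Q_\nu=\int Q_\sigma\,d\nu(\sigma)$.

**Lemma 2.** *For every $\epsilon$-channel and probability measure $\nu$, we have $\|Q_\nu-Q_{\mathsf U}\|_{\rm TV}\le\|\nu-\mathsf U\|_\epsilon$.*

Several independent thinnings, each with its own cost, give many optimal values that the data cannot distinguish.

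**Proposition 2.** *For every $\delta\in(0,1)$ there are $\epsilon,\lambda\in(0,1/4]$ and $D\ge3$, depending only on $\delta$, with the following property. Let $S\subset\mathbb R^N$ be finite, put $b=b(S)$, and suppose that*

$$
w(S)\le10\,b,\qquad b\ge D\operatorname{rad}(S)>0 .
$$

*Then there are $A\subset S$, a function $c:A\to[0,b]$ and a prior $\pi$ on $\{\pm1\}^N$ such that*

*(a) the maximum $\psi(\sigma):=\max_{s\in A}\{\langle s,\sigma\rangle-c(s)\}$ is attained uniquely for every $\sigma$;*

*(b) if $\sigma\sim\pi$ and $Y\mid\sigma\sim Q_\sigma$ for an $\epsilon$-channel, then every estimator satisfies $\mathbb P(|\widehat\psi(Y)-\psi(\sigma)|\le\lambda b)\le\delta$;*

*(c) $\pi(h_S>2b)\le\delta$.*

Lemma 2 and Proposition 2 are proved in Appendices B.2 and B.3.

## 4 General Results

### 4.1 Arbitrary Losses

Let $\mathcal X$ now be any countable set, and let $\ell$ be any bounded loss that is measurable in $\xi$. Countability serves only to ensure measurability. The worst-case uniform deviation is

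$$
\mathfrak D_n:=\sup_P\ \mathbb E\sup_{x\in\mathcal X}\big|\mathbb E_{\widehat P_n}[\ell(x;\xi)]-\mathbb E_P[\ell(x;\xi)]\big| ,
$$

where the sample is drawn from $P$. For a finite nonempty constraint set $A\subset\mathcal X$ and a known cost $c:A\to\mathbb R$, define

$$
T_{A,c}(P):=\min_{x\in A}\{\mathbb E_P[\ell(x;\xi)]+c(x)\},\qquad
\mathfrak M_n:=\sup_{A,c}\ \inf_{\widehat T}\ \sup_P\ \mathbb E|\widehat T-T_{A,c}(P)| .
$$

The estimator is chosen after $A$ and $c$.

**Theorem 3.** *There is a universal constant $C$ such that, for every bounded loss and every $n$,*

$$
\mathfrak D_n/C\le\mathfrak M_n\le\mathfrak D_n .
$$

The proof is in Appendix C.2. Root-$n$ estimation of all these optimal values thus requires root-$n$ uniform convergence. In the worst case over $(A,c)$, no bias correction improves on sample average approximation by more than a constant. For the loss $\langle\xi,x\rangle$ on the unit balls of a separable space and its dual, the proof gives $\mathfrak M_n\asymp r_n$. This includes every norm on $\mathbb R^d$, with constants independent of $d$.

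### 4.2 Gaussian Shift Models

**Theorem 4.** *Let $W$ be a centered Gaussian vector in a separable Banach space, let $\mathsf m=\mathbb E\|W\|$, and let $\Psi$ range over convex $1$-Lipschitz functionals. For a universal constant $C$,*

$$
\mathsf m/C\ \le\ \sup_\Psi\ \inf_{\widehat\Psi}\ \sup_{\|\theta\|\le\mathsf m}\mathbb E\big|\widehat\Psi(\theta+W)-\Psi(\theta)\big|\ \le\ \mathsf m .
$$

The proof is in Appendix C.4. No condition on the norm or the covariance is needed.

## 5 Conclusion

Among spaces with separable dual, the generalized empirical likelihood interval is exact on all programs satisfying Assumption B whenever any method gives root-$n$ intervals for all of them. The boundary is type 2 of the dual, and beyond it the best rate is $r_n$.

The lower bounds concern specially constructed feasible sets, built from polytopes that may have exponentially many vertices. It would be useful to know which efficiently representable sets are equally hard. Theorem 1 treats only independent observations, and the corresponding boundary for the Markov chains considered in [7] is not addressed here.

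## A Proofs of Coverage Results

### A.1 Preliminary results

Assumption A gives $c_f>0$ with $f(1+t)\ge c_f\min\{t^2,|t|\}$ for $t\ge-1$. Each $P\in\mathcal P_n$ has weights $(1+t_i)/n$ with $\sum_if(1+t_i)\le\rho$. Separating $|t_i|\le1$ from $|t_i|>1$ gives

$$
\Big(\sum_it_i^2\Big)^{1/2}\le C_\rho:=\sqrt{\rho/c_f}+\rho/c_f . \tag{7}
$$

The same separation bounds $n^{-1}\sum_i|t_i|$, and yields, for bounded losses,

$$
u_n-l_n\le2\|\ell\|_\infty\Big(\sqrt{\frac{\rho}{c_fn}}+\frac{\rho}{c_fn}\Big). \tag{8}
$$

By (7) and Cauchy–Schwarz, any scalar or vector function $Z$ satisfies

$$
\sup_{P\in\mathcal P_n}\|\mathbb E_PZ-\mathbb E_{\widehat P_n}Z\|\le C_\rho\big(\mathbb E_{\widehat P_n}\|Z\|^2/n\big)^{1/2}. \tag{9}
$$

**Lemma 3.** *Let $\mathbb B^*$ be separable and let Assumption B hold. There is a measurable $g(\xi)\in\mathbb B^*$ with $\|g\|\le M$ such that $G=g-\mathbb Eg$ satisfies, almost surely,*

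$$
\Gamma(x;\xi):=\ell(x;\xi)-\ell(x^\star;\xi)\ge\langle G(\xi),x-x^\star\rangle\quad\text{for all }x\in\mathcal X .
$$

*Proof.* Extend the loss to $\mathbb B$ by $\inf_{y\in\mathcal X}\{\ell(y;\xi)+M(\xi)\|x-y\|\}$. The extension is convex and $M(\xi)$-Lipschitz. It is measurable because $\mathbb B$ is separable. Optimality gives $\mu\in\partial F(x^\star)$ with $\langle\mu,x-x^\star\rangle\ge0$ on $\mathcal X$. If $q_\xi$ denotes the directional derivative of $\ell(\cdot;\xi)$ at $x^\star$, dominated convergence gives $\mu\le\mathbb Eq_\xi$.

We apply Strassen's theorem [19, Theorem 1]. For a measurable family of continuous sublinear functions $q_\xi$ on a separable Banach space, with integrable norms, it states that every continuous linear $\mu\le\mathbb Eq_\xi$ is the expectation of a weak-star measurable family of linear functionals $g(\xi)\le q_\xi$. Here $g$ is Borel measurable, since $\mathbb B^*$ is separable. Finally,

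$$
\Gamma(x;\xi)\ge\langle g(\xi),x-x^\star\rangle\ge\langle g(\xi)-\mu,x-x^\star\rangle .\qquad\square
$$

### A.2 Proof of Theorem 1

Write $d=\operatorname{diam}(\mathcal X)$, so that $|\Gamma|\le dM$. The left side of (5) equals $\sup_{P\in\mathcal P_n}\sup_{x\in\mathcal X}(-\mathbb E_P\Gamma(x;\xi))$. We bound it outside and inside a weak neighborhood of $x^\star$.

*Outside the neighborhood.* Let $\mathcal O$ be any weakly open set containing $x^\star$. The weak topology on $\mathcal X$ is metrizable, and $\Gamma(\cdot;\xi)$ is weakly lower semicontinuous. For $x\in\mathcal X\setminus\mathcal O$, its infima over shrinking neighborhoods of $x$ therefore increase to $\Gamma(x;\xi)$. These infima are measurable, by norm continuity and separability. Since $\mathbb E\Gamma(x;\xi)>0$, one of them has positive mean.

By compactness, finitely many such neighborhoods cover $\mathcal X\setminus\mathcal O$. Apply the law of large numbers and (9) to the corresponding infima. With probability tending to one,

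$$
\mathbb E_P\Gamma(x;\xi)>0\quad\text{for all }P\in\mathcal P_n,\ x\in\mathcal X\setminus\mathcal O. \tag{10}
$$

*Inside the neighborhood.* Let $Z$ be centered, with values in $\mathbb R$ or $\mathbb B^*$. Symmetrization, (4) and (9) give

$$
\mathbb E\sup_{P\in\mathcal P_n}\|\mathbb E_PZ\|\le(2K+C_\rho)\big(\mathbb E\|Z\|^2/n\big)^{1/2}. \tag{11}
$$

Fix $\delta>0$. Approximating $G$ by a centered simple function, we find $G_0=\sum_{t=1}^kZ_t(\xi)g_t$ with $g_t\in\mathbb B^*$, $\mathbb EZ_t=0$, $\mathbb EZ_t^2\le1$ and $\mathbb E\|G-G_0\|^2\le\delta^2$. Take

$$
\mathcal O=\{x:|\langle g_t,x-x^\star\rangle|<\delta/k\text{ for all }t\le k\}.
$$

For $x\in\mathcal X\cap\mathcal O$, Lemma 3 gives

$$
-\mathbb E_P\Gamma(x;\xi)\le\frac\delta k\sum_{t=1}^k|\mathbb E_PZ_t|+d\,\|\mathbb E_P(G-G_0)\| .
$$

By (11), the supremum over $P\in\mathcal P_n$ of the right side has expectation at most $(2K+C_\rho)(1+d)\delta/\sqrt n$. Since $\delta$ is arbitrary, this and (10) prove (5).

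*The endpoints.* We have $l_n=\inf_{P\in\mathcal P_n}T(P)$ and

$$
\sup_{P\in\mathcal P_n}T(P)\le u_n\le\sup_{P\in\mathcal P_n}\mathbb E_P[\ell(x^\star;\xi)].
$$

Lemma 1 of [7] states that, under Assumption A, every square-integrable real $Z$ satisfies

$$
\sup_{P\in\mathcal P_n}\mathbb E_PZ=\mathbb E_{\widehat P_n}Z+\big(\rho\operatorname{Var}_{\widehat P_n}(Z)/n\big)^{1/2}+o(n^{-1/2})\quad\text{a.s.}
$$

Applying it to $Z=\pm\ell(x^\star;\xi)$ and using (5) gives the two expansions. The scalar central limit theorem gives (3). $\square$

### A.3 Proofs of Proposition 1 and Corollary 1

Lemma 3 gives

$$
0\le\mathbb E_{\widehat P_n}[\ell(x^\star;\xi)]-T(\widehat P_n)\le\operatorname{diam}(\mathcal X)\,\|\mathbb E_{\widehat P_n}G\|.
$$

By symmetrization, $\mathbb E\|\mathbb E_{\widehat P_n}G\|\le2M_0r_n$. The proposition follows.

In the corollary, (a) implies (b) and (c) by Theorem 1. If (a) fails, Theorem 2 with $a_n=n^{-1/2}$ contradicts (c). It also contradicts (b), because its loss is bounded and so $u_n-l_n=O(n^{-1/2})$ by (8). $\square$

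## B Proofs of the Thinning Results

### B.1 Proof of Lemma 1

We use two published results.

*Majorizing measure theorem* [20]. There is a universal $L$ such that every finite $S\subset\mathbb R^N$ has nested partitions $\mathcal A_0=\{S\},\mathcal A_1,\dots$ with $|\mathcal A_k|\le2^{2^k}$ and

$$
\max_{s\in S}\sum_{k\ge0}2^{k/2}\operatorname{diam}B_k(s)\le L\,w(S). \tag{12}
$$

Here $B_k(s)$ is the cell of $\mathcal A_k$ containing $s$, and diameters are Euclidean. As $S$ is finite, we may assume that $\mathcal A_{\bar k}$ consists of singletons for some $\bar k\ge1$.

*Bonami's inequality* [2]. If $\nu$ has density $\varphi$ with respect to $\mathsf U$, then $\|\nu\|_\epsilon\le\|\varphi\|_{L^{1+\epsilon^2}(\mathsf U)}$.

**Construction.** Fix a map $\tau:\{\pm1\}^N\to S$ with $\langle\tau(\sigma),\sigma\rangle=h_S(\sigma)$. For a cell $B$, put $p_B=\mathsf U(\tau\in B)$. When $p_B>0$, put $\mathsf U_B=\mathsf U(\,\cdot\mid\tau\in B)$. Set $m_0=1$ and

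$$
m_k=2^{e_k},\qquad e_k=\big\lceil2\epsilon^22^k+k+2\log_2(1/\epsilon)\big\rceil\quad(k\ge1).
$$

Then $m_{k-1}$ divides $m_k$.

We grow a tree of depth $\bar k$ whose root has label $S$. Each vertex at depth $k-1$ has $m_k/m_{k-1}$ children. If its label is $B$, each child independently receives a label $B'\in\mathcal A_k$ contained in $B$, with probability $p_{B'}/p_B$. There are $m_k$ vertices at depth $k$, and each of their labels has marginal law $(p_B)_{B\in\mathcal A_k}$.

Let $\nu_k$ be the average of $\mathsf U_B$ over the labels at depth $k$, counted with multiplicity. Set $\nu=\nu_{\bar k}$, and let $A$ be the union of the leaf labels.

**Part (a).** Since $\sum_{B'\subset B}(p_{B'}/p_B)\mathsf U_{B'}=\mathsf U_B$, the sequence $(\nu_k)$ is a martingale starting at $\mathsf U$. On the support of $\nu$ we have $\tau(\sigma)\in A$, and hence $h_A(\sigma)=h_S(\sigma)$.

**Part (b).** Given the tree to depth $k-1$, the difference $\nu_k-\nu_{k-1}$ is an average of $m_k$ independent centered terms. Therefore

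$$
\mathbb E\|\nu_k-\nu_{k-1}\|_\epsilon^2\le\frac1{m_k}\sum_{B\in\mathcal A_k}p_B\|\mathsf U_B\|_\epsilon^2 .
$$

Bonami's inequality gives $\|\mathsf U_B\|_\epsilon^2\le p_B^{-2\epsilon^2/(1+\epsilon^2)}\le p_B^{-2\epsilon^2}$. By concavity,

$$
\sum_{B\in\mathcal A_k}p_B^{1-2\epsilon^2}\le|\mathcal A_k|^{2\epsilon^2}\le2^{2\epsilon^22^k}.
$$

The $k$th increment thus has mean square at most $\epsilon^22^{-k}$. Martingale increments are orthogonal, so summing proves (b).

**Part (c).** Choose a point $s_B$ in each cell $B$. Every $s\in A$ satisfies

$$
s-s_S=\sum_{k=1}^{\bar k}z_k(s),\qquad z_k(s):=s_{B_k(s)}-s_{B_{k-1}(s)} .
$$

As $s$ ranges over $A$, the vector $z_k(s)$ takes at most $m_k$ values, and $\|z_k(s)\|_2\le\operatorname{diam}B_{k-1}(s)$.

Let $V=V(\sigma)$ be the least nonnegative number such that $\langle z_k(s),\sigma\rangle\le V\sqrt{e_k}\,\|z_k(s)\|_2$ for all $k$ and $s\in A$. For $u\ge2$, Hoeffding's inequality and $e_k\ge k$ give

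$$
\mathsf U(V>u)\le\sum_{k\ge1}2^{e_k}e^{-u^2e_k/2}\le\sum_{k\ge1}e^{-u^2k/4}\le2e^{-u^2/4}.
$$

Thus $\int V\,d\mathsf U\le3$, and

$$
b(A)\le3\max_{s\in S}\sum_{k\ge1}\sqrt{e_k}\operatorname{diam}B_{k-1}(s).
$$

Write $a=\log_2(1/\epsilon)\ge1$. If $k\ge4a$, then $k+1+2a\le3k\le4\cdot2^{k/2}\le4\epsilon^22^k$, so $e_k\le6\epsilon^22^k$. If $k<4a$, then $e_k\le2\epsilon^22^k+7a$. By (12),

$$
b(A)\le3\big(\sqrt{12}\,L\,\epsilon\,w(S)+8\sqrt7\,a^{3/2}\operatorname{rad}(S)\big).
$$

Since $\epsilon a^{3/2}$ is bounded by a universal constant, (c) follows. $\square$

### B.2 Proof of Lemma 2

Let $\bar Q=(Q_++Q_-)/2$ and write $dQ_\pm/d\bar Q=1\pm\varphi$. Then $\int\varphi\,d\bar Q=0$ and

$$
\int\varphi^2\,d\bar Q\le\int2\big(1-\sqrt{1-\varphi^2}\big)\,d\bar Q\le\epsilon^2 .
$$

We have $Q_{\mathsf U}=\bar Q^{\otimes N}$ and

$$
\frac{dQ_\nu}{dQ_{\mathsf U}}(y)-1=\sum_{J\ne\emptyset}\widehat\nu(J)\prod_{i\in J}\varphi(y_i).
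$$

The products are orthogonal, so this function has $L^2(Q_{\mathsf U})$ norm at most $\|\nu-\mathsf U\|_\epsilon$. Cauchy–Schwarz completes the proof. $\square$

### B.3 Proof of Proposition 2

Set $m=\lceil4/\delta\rceil$, $\lambda=1/(16m)$ and $\epsilon=\min\{\delta/4,1/(80C_1)\}$. Choose $D\ge3$ so that

$$
C_1/(\epsilon D)\le1/8,\qquad640m^2/D^2\le\delta/4 .
$$

Let $(A_r,\nu_r)$, $r=1,\dots,m$, be independent pairs from Lemma 1. Our choices ensure that $b(A_r)\le b/4$ for every realization.

For nonempty $S'\subset S$, let $s(\sigma)$ attain $h_{S'}(\sigma)$. Replacing $\sigma_i$ by an independent sign $\sigma_i'$ decreases $h_{S'}$ by at most $|s_i(\sigma)||\sigma_i-\sigma_i'|$. The one-sided Efron–Stein inequality therefore gives

$$
\operatorname{Var}_{\mathsf U}(h_{S'})\le2\operatorname{rad}(S)^2\le2b^2/D^2. \tag{13}
$$

Define

$$
\mathcal E_r=\big\{\sigma:|h_S(\sigma)-b|\le\lambda b,\ \ h_{A_q}(\sigma)\le3b/8\text{ for all }q\ne r\big\}.
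$$

Draw the pairs, and then draw $\sigma\sim\nu_r$. Because $\mathbb E\nu_r=\mathsf U$, this $\sigma$ is uniform and independent of $(A_q)_{q\ne r}$. Chebyshev's inequality and (13) yield

$$
\mathbb E\,\nu_r(\mathcal E_r^c)\le\frac{512m^2+128m}{D^2}\le\frac\delta4 .
$$

Also $\mathbb E\|\nu_r-\mathsf U\|_\epsilon\le\epsilon\le\delta/4$. We can thus fix a realization with

$$
\frac1m\sum_{r=1}^m\big(\nu_r(\mathcal E_r^c)+\|\nu_r-\mathsf U\|_\epsilon\big)\le\frac\delta2. \tag{14}
$$

Let $\pi=m^{-1}\sum_r\nu_r$. Part (c) follows from (14).

Let $A=\bigcup_rA_r$ and $c_0(s)=\frac b{2m}\min\{r:s\in A_r\}$. Obtain $c$ by increasing each value of $c_0$ by less than $\lambda b$, avoiding the finitely many hyperplanes on which a tie occurs for some $\sigma$. Then $c$ takes values in $[0,b]$, part (a) holds, and

$$
\Big|\psi(\sigma)-\max_q\Big\{h_{A_q}(\sigma)-\frac{qb}{2m}\Big\}\Big|\le\lambda b .
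$$

Put $t_r=b-rb/(2m)\ge b/2$. Suppose that $\sigma\in\mathcal E_r$ lies in the support of $\nu_r$. Then $h_{A_r}(\sigma)=h_S(\sigma)$, so the $r$th term of the maximum is within $\lambda b$ of $t_r$. It exceeds $3b/8$ and is therefore the largest. Hence $|\psi(\sigma)-t_r|\le2\lambda b$.

The events $\mathcal F_r=\{|\widehat\psi-t_r|\le3\lambda b\}$ are disjoint, since consecutive $t_r$ differ by $8\lambda b$. By Lemma 2 and (14),

$$
\mathbb P(|\widehat\psi-\psi|\le\lambda b)\le\frac1m\sum_r\big(Q_{\nu_r}(\mathcal F_r)+\nu_r(\mathcal E_r^c)\big)\le\frac1m\sum_rQ_{\mathsf U}(\mathcal F_r)+\frac\delta2\le\delta .\qquad\square
$$

## C Proofs of the Lower Bounds

### C.1 Technical lemmas

The first lemma supplies the hypothesis $w(S)\le10\,b(S)$. Its proof uses the classical device of repeating vectors, and part (c) is a form of the equal-norm criterion for type 2 (see [11]).

For a uniformly bounded family $\mathcal V$ of real functions on a set $\mathcal Z$, let

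$$
\mathsf R(n)=\sup_{\phi_1,\dots,\phi_n\in\mathcal V}\mathbb E\sup_{z\in\mathcal Z}\sum_{i=1}^n\sigma_i\phi_i(z).
$$

**Lemma 4.** *(a) For $k\le n$, we have $\mathsf R(k)\le\sqrt{6k/n}\;\mathsf R(n)$.*

*(b) If $\mathsf R(n)>0$, there are $\phi_1,\dots,\phi_n\in\mathcal V$ and a finite $S\subset\{(\phi_i(z))_{i\le n}:z\in\mathcal Z\}$ with $b(S)\ge\mathsf R(n)/2$ and $w(S)\le10\,b(S)$.*

*(c) If $\mathbb B^*$ does not have type 2, then $\sqrt n\,r_n\to\infty$.*

*Proof.* For fixed $\phi_i$, the function $\Phi(a)=\mathbb E\sup_z\sum_ia_i\sigma_i\phi_i(z)$ is sublinear. A sum $Z$ of $q$ independent signs is symmetric and satisfies

$$
\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{q/3}.
$$

(a) By Jensen's inequality, $\mathsf R$ is nondecreasing. Repeat each of $\phi_1,\dots,\phi_k$ exactly $q=\lfloor n/k\rfloor\ge n/(2k)$ times. With $Z_i$ independent copies of $Z$,

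$$
\mathsf R(n)\ge\mathbb E\Phi(|Z_1|,\dots,|Z_k|)\ge\sqrt{q/3}\,\Phi(1,\dots,1).
$$

(b) Choose $\phi_1,\dots,\phi_n$ with $\Phi(1,\dots,1)>\mathsf R(n)/2$. Taking a near-maximizer for each sign vector gives a finite $S$ with $b(S)\ge\mathsf R(n)/2$. Let $N_u=\#\{i:|\gamma_i|>u\}$, so that $\mathbb EN_u\le ne^{-u^2/2}$. Write $|\gamma_i|=\int_0^\infty1\{|\gamma_i|>u\}\,du$. Sublinearity and (a) give

$$
w(S)\le\int_0^\infty\mathbb E\,\mathsf R(N_u)\,du\le\sqrt6\,\mathsf R(n)\int_0^\infty e^{-u^2/4}du\le5\,\mathsf R(n).
$$

(c) For linear functionals of norm at most one on the unit ball, $\mathsf R(n)=nr_n$. If $\sqrt n\,r_n$ does not tend to infinity, (a) gives $\mathsf R(n)\le K\sqrt n$ for some $K$ and all $n$. Given nonzero $g_i\in\mathbb B^*$ and $t>0$, put $q_i=\lceil t^2\|g_i\|^2\rceil$ and repeat $tg_i/\sqrt{q_i}$ exactly $q_i$ times. As in (a),

$$
\frac t{\sqrt3}\,\mathbb E\Big\|\sum_i\sigma_ig_i\Big\|\le K\Big(\sum_iq_i\Big)^{1/2}.
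$$

Dividing by $t$ and letting $t\to\infty$ proves type 2. $\square$

The second lemma transfers Proposition 2 to i.i.d. sampling.

**Lemma 5.** *In Proposition 2, let $N=n$ and $\eta=\epsilon/2$. Draw $\sigma\sim\pi$, and then observe $n$ independent copies of $(i,\zeta)$, where $i$ is uniform on $[n]$ and $\zeta$ is a sign with conditional mean $\eta\sigma_i$. Every estimator satisfies*

$$
\mathbb P(|\widehat\psi-\psi(\sigma)|\le\lambda b)\le\delta+2/n .
$$

*Proof.* Take instead a Poisson number of observations, with mean $2n$. The counts of $(i,+1)$ and $(i,-1)$ are independent Poisson variables with means $1+\eta\sigma_i$ and $1-\eta\sigma_i$, and they are sufficient. They form an $\epsilon$-channel, because

$$
\int\big(\sqrt{dQ_+}-\sqrt{dQ_-}\big)^2=2-2e^{-2(1-\sqrt{1-\eta^2})}\le4\eta^2 .
$$

By Chebyshev's inequality, fewer than $n$ observations occur with probability at most $2/n$. Otherwise we apply the estimator to the first $n$ observations. Proposition 2(b) gives the claim. $\square$

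We also use Le Cam's two-point bound. If two values of a functional differ by $\Delta$, and the laws of the data are at total variation distance at most $1/2$, then every estimator has expected error at least $\Delta/4$ under one of them.

### C.2 Proof of Theorem 3

The estimator $T_{A,c}(\widehat P_n)$ gives the upper bound.

For the lower bound, let $\mathcal V$ consist of the functions $\phi=\frac12(\ell(\cdot;\xi^-)-\ell(\cdot;\xi^+))$ on $\mathcal X$, over all pairs $\xi^\pm$. Put $\omega=\sup_{\phi,x}|\phi(x)|$. For any process $Z_x$ and fixed $x_0$,

$$
\sup_x|Z_x|\le|Z_{x_0}|+\sup_x(Z_x-Z_{x_0})+\sup_x(Z_{x_0}-Z_x).
$$

Symmetrization with an independent copy of the sample therefore gives

$$
\mathfrak D_n\le4\mathsf R(n)/n+2\omega/\sqrt n. \tag{15}
$$

We bound both terms by a universal multiple of $\mathfrak M_n$.

First take $A=\{x\}$, and consider the two distributions on $\{\xi^+,\xi^-\}$ that give $\xi^+$ probability $(1\pm t)/2$, where $t=1/(2\sqrt n)$. Their optimal values differ by $2t|\phi(x)|$. The laws of the samples have Hellinger affinity at least $(1-t^2)^{n/2}$, so their total variation distance is at most $t\sqrt n=1/2$. Hence $\mathfrak M_n\ge\omega/(4\sqrt n)$.

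Now take the constants of Proposition 2 for $\delta=1/4$. If $\mathsf R(n)\le2D\omega\sqrt n$, we are done by (15). Otherwise $\mathsf R(n)\le n\omega$ forces $n>36$. Lemma 4(b) provides functions $\phi_i$, coming from pairs $\xi_i^\pm$, and a set $S$ with

$$
b=b(S)\ge\mathsf R(n)/2\ge D\omega\sqrt n\ge D\operatorname{rad}(S).
$$

Apply Proposition 2 to obtain $A\subset S$, $c$ and $\pi$. For each $s\in A$, choose $x_s\in\mathcal X$ with $s=(\phi_i(x_s))_i$.

Let $P_\sigma$ be the law of $\xi_i^\zeta$, with $(i,\zeta)$ as in Lemma 5. Then

$$
\mathbb E_{P_\sigma}[\ell(x_s;\xi)]=\bar\ell(x_s)-\frac\eta n\langle s,\sigma\rangle,\qquad
\bar\ell:=\frac1{2n}\sum_i\big(\ell(\cdot;\xi_i^+)+\ell(\cdot;\xi_i^-)\big).
$$

With feasible set $\{x_s:s\in A\}$ and known cost $\eta c(s)/n-\bar\ell(x_s)$, the optimal value is $-\eta\psi(\sigma)/n$. By Lemma 5, every estimator errs by more than $\eta\lambda b/n$ with probability at least $1/2$ under the prior. Thus $\mathfrak M_n\ge\eta\lambda\mathsf R(n)/(4n)$. $\square$

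### C.3 Proof of Theorem 2

We place infinitely many finite constructions in mutually annihilating parts of the space. The space is infinite-dimensional, since finite-dimensional spaces have type 2. Fix unit vectors $e\in\mathbb B$ and $e^*\in\mathbb B^*$ with $\langle e^*,e\rangle=1$.

**Step 1: separating a new block.** At stage $j\ge1$, let $V\subset\mathbb B$ be the span of $e$ and the finitely many primal vectors already chosen. Let $W\subset\mathbb B^*$ be the span of $e^*$ and the finitely many dual vectors already chosen.

The annihilator $W_\perp\subset\mathbb B$ has finite codimension. Choose a finite-dimensional $V'\supset V$ with $V'+W_\perp=\mathbb B$, and a closed complement $Z$ of $V'\cap W_\perp$ in $W_\perp$. Then $\mathbb B=V'\oplus Z$. Let $\Lambda$ be the projection onto $Z$ along $V'$, and put $\kappa=\|\Lambda\|$.

Let $\mathsf R_j$ be the function $\mathsf R$ for the family $\{g\in V^\perp:\|g\|\le1\}$ acting on the unit ball of $Z$. If $\|g\|\le1$ and $\|x\|\le1$, then $\Lambda^*g/\kappa$ belongs to this family and $\Lambda x/\kappa$ belongs to this ball. Moreover, $\langle\Lambda^*g,\Lambda x\rangle=\langle\Lambda^*g,x\rangle$. Hence

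$$
\mathsf R_j(n)\ge\kappa^{-2}\sup_{\|g_i\|\le1}\mathbb E\Big\|\sum_i\sigma_i\Lambda^*g_i\Big\|\ge\kappa^{-2}\big(nr_n-C_\Lambda\sqrt n\big).
$$

The last step holds for some finite $C_\Lambda$ because $\mathrm{Id}-\Lambda^*$ has finite rank. Lemma 4(c) and $a_n=o(r_n)$ now imply

$$
\mathsf R_j(n)/\sqrt n\to\infty,\qquad\mathsf R_j(n)/(na_n)\to\infty. \tag{16}
$$

**Step 2: choosing the block.** Let $\epsilon_j,\lambda_j,D_j$ be the constants of Proposition 2 for $\delta=2^{-j}$, and put $\eta_j=\epsilon_j/2$. By (16), we can choose $n_j\ge2^{j+1}$, larger than all earlier sample sizes, so that the set $S_j$ from Lemma 4(b) satisfies

$$
b_j:=b(S_j)\ge D_j\sqrt{n_j},\qquad4^{-j}\eta_j\lambda_jb_j/n_j\ge j\,a_{n_j}. \tag{17}
$$

The lemma gives vectors $g_{j,i}\in V^\perp$ and $x_{j,s}\in Z$, all of norm at most one, with $s=(\langle g_{j,i},x_{j,s}\rangle)_{i\le n_j}$ for $s\in S_j$. In particular, $\operatorname{rad}(S_j)\le\sqrt{n_j}$ and $b_j\le n_j$. Proposition 2 supplies $A_j,c_j,\pi_j$ and $\psi_j$. This completes stage $j$.

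The construction ensures that

$$
\langle g_{j,i},x_{k,s}\rangle=0\ \ (j\ne k),\qquad\langle g_{j,i},e\rangle=0,\qquad\langle e^*,x_{j,s}\rangle=0. \tag{18}
$$

**Step 3: the program.** Define

$$
y_{j,s}=x_{j,s}+\frac{2^{-j}\eta_jc_j(s)}{n_j}\,e,\qquad
\mathcal X=\Big\{\sum_{j\ge1}2^{-j}y_j:\ y_j\in\operatorname{conv}\{y_{j,s}:s\in A_j\}\Big\}.
$$

Since $\|y_{j,s}\|\le2$, the set $\mathcal X$ is a continuous affine image of a product of polytopes. It is therefore convex and norm-compact.

Let $\sigma=(\sigma_j)_{j\ge1}$ with $\sigma_j\in\{\pm1\}^{n_j}$, and let $\pi=\bigotimes_j\pi_j$. Under $P_\sigma$, we generate $\xi=(j,i,\zeta,\zeta_0)$ as follows. The block $j$ has probability $2^{-j}$, and $i$ is uniform on $[n_j]$. The sign $\zeta$ has conditional mean $\eta_j\sigma_{j,i}$, and $\zeta_0$ is an independent uniform sign. The loss is

$$
\ell(x;\xi)=\zeta_0+\langle e^*-\zeta g_{j,i},x\rangle .
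$$

It is bounded on $\mathcal X$, affine and $2$-Lipschitz, and its variance is at least one at every $x$.

The objective $F$ is a continuous linear functional. By (18),

$$
F(2^{-j}y_{j,s})=-\frac{4^{-j}\eta_j}{n_j}\big(\langle s,\sigma_j\rangle-c_j(s)\big).
$$

Proposition 2(a) shows that $F$ has a unique minimizer on each polytope, and hence on $\mathcal X$. Assumption B thus holds for every $\sigma$, and

$$
T(P_\sigma)=-\sum_{j\ge1}\frac{4^{-j}\eta_j}{n_j}\,\psi_j(\sigma_j). \tag{19}
$$

**Step 4: coverage.** Let $\mathcal G_j$ be the event in the $j$th term of (6). Condition on all $\sigma_k$ with $k\ne j$. A sample of size $n_j$ from $P_\sigma$ can then be simulated from the experiment of Lemma 5 for block $j$. All terms of (19) except the $j$th are known, so the left endpoint of $I_{n_j}$ determines an estimator $\widehat\psi_j$.

By (17), on $\mathcal G_j$ this estimator satisfies $|\widehat\psi_j-\psi_j(\sigma_j)|\le\lambda_jb_j$. Lemma 5 gives

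$$
\int\mathbb P_\sigma(\mathcal G_j)\,d\pi(\sigma)\le2^{-j}+2/n_j\le2^{1-j}.
$$

Summing over $j$ proves (6) for $\pi$-almost every $\sigma$. Finally, if $|I_n|=O_P(a_n)$ at such a $\sigma$, then

$$
\mathbb P_\sigma\big(T(P_\sigma)\in I_{n_j}\big)\le\mathbb P_\sigma(\mathcal G_j)+\mathbb P_\sigma\big(|I_{n_j}|>ja_{n_j}\big)\to0.\qquad\square
$$

### C.4 Proof of Theorem 4

The plug-in estimator gives the upper bound. Assume $W$ is not almost surely zero. For $u$ in the dual unit ball, put $s_u^2=\mathbb E\langle u,W\rangle^2$, and let $\omega=\sup_us_u$. Then $\omega\le\sqrt{\pi/2}\,\mathsf m$.

If $s_u>0$, let $\theta=\mathbb E[\langle u,W\rangle W]/(2s_u)$, so that $\|\theta\|\le\omega/2\le\mathsf m$. We can write $W=2\gamma_0\theta+W''$, with $\gamma_0$ standard normal and independent of $W''$. The laws of $\pm\theta+W$ are therefore no farther apart in total variation than $N(\pm\frac12,1)$, whose distance is less than $1/2$. The two-point bound for $\Psi=\langle u,\cdot\rangle$ shows that the quantity in the theorem is at least $\omega/4$.

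Take the constants of Proposition 2 for $\delta=1/4$. By the preceding bound, we may assume $\mathsf m\ge2D\omega$. Expand $W$ in a Gaussian series converging in $L^1$, and truncate it. Replace each retained coefficient vector $v$ by $q$ copies of $v/\sqrt q$. For a long enough truncation and large $q$, the finite-dimensional central limit theorem and uniform integrability give a representation

$$
W\overset d=\sum_{i=1}^N\gamma_iv_i+W',\qquad\mathbb E\Big\|\sum_{i=1}^N\sigma_iv_i\Big\|\ge\mathsf m/2,
$$

where $W'$ is an independent centered Gaussian vector.

Choose a norming functional $u$ for each vector $\sum_i\sigma_iv_i$, and let $S$ consist of the resulting vectors $(\langle u,v_i\rangle)_{i\le N}$. For each $s\in S$, fix a functional $u_s$ that produces it. Then $h_S(\sigma)=\|\sum_i\sigma_iv_i\|$, and

$$
b=b(S)\ge\mathsf m/2,\qquad w(S)\le\mathsf m,\qquad\operatorname{rad}(S)\le\omega .
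$$

Proposition 2 applies. Define

$$
\Psi(\theta)=\max_{s\in A}\{\langle u_s,\theta\rangle-\epsilon c(s)\},\qquad\theta_\sigma=\epsilon\sum_i\sigma_iv_i .
$$

The functional $\Psi$ is convex and $1$-Lipschitz, and $\Psi(\theta_\sigma)=\epsilon\psi(\sigma)$.

The observation can be simulated as $\sum_iY_iv_i+W'$, where $Y_i=\epsilon\sigma_i+\gamma_i$. These variables form an $\epsilon$-channel, since $2(1-e^{-\epsilon^2/2})\le\epsilon^2$. Jensen's inequality gives $b\le\sqrt{\pi/2}\,w(S)\le2\mathsf m$. As $\epsilon\le1/4$, the event $h_S(\sigma)\le2b$ implies $\|\theta_\sigma\|\le\mathsf m$.

By Proposition 2(b) and (c), with probability at least $1/2$ under the prior, $\|\theta_\sigma\|\le\mathsf m$ and the estimation error exceeds $\epsilon\lambda b$. The minimax risk for $\Psi$ is therefore at least $\epsilon\lambda\mathsf m/4$. $\square$
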